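# A Trichotomy for Candidate Elimination by Negative Examples in Regular Grammar Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive sample of a regular language $L$ specifies a lattice of automata, obtained by merging states. We ask how many negative examples it takes to eliminate every automaton in this lattice that accepts a string outside $L$. The question arises from the interactive algorithms of Parekh and Honavar, in which only negative answers are always *safe*. For fixed $L$ and samples of size $m$ there are three cases, which can be told apart in quadratic time. If $L$ is *reversible* in the sense of Angluin, $O(m^2)$ examples suffice. For a second class, which we call *almost reversible*, the number lies between $\Omega(m^d)$ and $O(m^{d+2})$ for an explicit $d$, and both extremes occur. Every other regular language requires $2^{\Theta(m)}$ examples, even if only deterministic automata are to be eliminated. When examples are drawn at random, polynomially many negative ones suffice exactly for the reversible languages. We also show that, with the best sample a teacher can choose, the worst-case number of queries needed to search the lattice for an $N$-state target is $N^{\Theta(N^2)}$.

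## 1 Introduction

State merging infers a regular grammar by building an automaton for the positive examples and then identifying some of its states. The possible outcomes form a lattice [12, 5]. Parekh and Honavar [13] treat this lattice as a version space [10] and prune it with membership queries. In their incremental algorithm the two possible answers differ in status. A negative answer can be used at any time. A positive answer may eliminate the right hypothesis while the sample is incomplete, which is one reason why the teacher must present examples in order of length. We determine what it costs to rely on negative answers alone.

Sections 1.1 and 1.2 fix the notation and state the problem. Section 2 classifies the regular languages by this cost. Section 3 lets the teacher choose the sample. Section 4 discusses related work and open questions. The proofs are in the Appendix.

### 1.1 Automata, Samples and the Lattice

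Let $L$ be a nonempty regular language over $\Sigma$, and let $D$ be its minimal deterministic automaton with the dead state removed. Let $N$ be the number of states of $D$, and $L_p$ the set of strings accepted from state $p$. The empty string is $\lambda$. Logarithms are to base 2.

A *sample* is a finite set $S^+\subseteq L$. It is *structurally complete* if its strings use every transition of $D$ and end in every accepting state. Its *maximal canonical automaton* (MCA) has one accepting path for each string, and these paths share only the start state. The *size* $m$ of the sample is the number of states of the MCA. For a sample string $xy$, the *cut* $x\cdot y$ denotes the state reached after $x$ on the path of $xy$.

Merging the states in each cell of a partition $P$ of the MCA gives an automaton, in general nondeterministic, with language $L(P)$. We say that $P$ *covers* $P'$ if each cell of $P'$ lies in a cell of $P$. In that case $L(P')\subseteq L(P)$. A partition with $m-k$ cells *uses $k$ merges*. The *target partition* groups the cuts $x\cdot y$ by the state of $D$ that $x$ reaches. Its language is $L$ when the sample is structurally complete [12, 5].

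The algorithms of [13] maintain sets $\mathcal S$ and $\mathcal G$ of most specific and most general partitions. The *version space* consists of the partitions lying between a member of $\mathcal S$ and a member of $\mathcal G$. Each query is a string on which a member of $\mathcal S$ and a member of $\mathcal G$ disagree. The search ends when the sample is complete and no such string exists.

### 1.2 The Elimination Problem

Call $P$ *overgeneral* if $L(P)\not\subseteq L$. A set $S^-$ of strings outside $L$ is *eliminating* if every overgeneral partition accepts one of its strings. Let $\nu(L,S^+)$ be the least number of strings in an eliminating set, and let $\nu_L(m)$ be its maximum over samples of size at most $m$.

Suppose that $S^+$ is structurally complete and that $\mathcal G$ consists of the maximal partitions rejecting all of $S^-$. Some member of $\mathcal G$ covers the target partition. Hence the union of the languages in $\mathcal G$ equals $L$ exactly when $S^-$ is eliminating. Thus $\nu(L,S^+)$ is the least number of negative answers after which $\mathcal G$ describes the target.

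## 2 Elimination for a Fixed Target

In this section $L$ is fixed, and implicit constants may depend on it.

### 2.1 The Confusion Graph

An ordered pair $(p,q)$ of states of $D$ is *confusable* if $p\ne q$ and $L_p\cap L_q\neq\emptyset$. The *confusion graph* has these pairs as vertices. It has an edge labeled $a$ from $(p,q)$ to $(\delta(p,a),\delta(q,a))$ whenever the latter is a vertex, where $\delta$ is the transition function of $D$.

Let $V$ consist of $\lambda$ and the labels of all walks in this graph. Let $\gamma(n)$ count the strings of $V$ of length at most $n$. A nonempty string $w$ is in $V$ exactly when there are strings $u,\alpha,\beta,v$ with

$$uw\beta\in L,\qquad \alpha w\beta\in L,\qquad \alpha wv\in L,\qquad uwv\notin L. \tag{1}$$

Indeed, (1) says that $uw$ and $\alpha w$ reach a confusable pair, and every pair leading to a confusable pair is confusable. In the other direction, minimality of $D$ supplies $v$, after exchanging the two coordinates if necessary.

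A walk is determined by its first vertex and its label, so strings of $V$ can be counted as walks, up to a constant factor. The standard growth classification [14, 8, 9] gives three cases.

1. The graph is acyclic and $V$ is finite. By Angluin's characterization [2], $L$ is *$k$-reversible* if and only if $uw$ and $\alpha w$ reach the same state whenever $uw\beta,\alpha w\beta\in L$ and $|w|=k$. So this case consists of the *reversible* languages, those that are $k$-reversible for some $k$.
2. The graph has cycles, and each strongly connected component with an edge is a single cycle. Then $\gamma(n)=\Theta(n^d)$, where $d\geq1$ is the largest number of these components met by one walk. We call $L$ *almost reversible of degree $d$*.
3. Otherwise $\gamma(n)=2^{(h+o(1))n}$, where $2^h>1$ is the spectral radius of the graph. We say that $L$ is of *exponential type*.

The confusable pairs are found by a backward search from the pairs of accepting states. The case and the degree can therefore be computed in time $O(|\Sigma|N^2)$.

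The language $(b+ab)^*$, the running example of [13], is reversible. Over $\{a,b\}$, the strings with at most $d$ letters $b$ form an almost reversible language of degree $d$. The strings whose number of $a$'s is divisible by 3 form a reversible language, but its complement is of exponential type.

### 2.2 The Trichotomy

The growth of $V$ determines the cost of elimination, up to a factor $m^2$ and a linear change of scale.

**Theorem 1:** Every sample of size $m$ satisfies $\nu(L,S^+)\le m^2\,\gamma((N+1)m)$. Moreover:

- (a) If $L$ is reversible, then $\nu_L(m)=O(m^2)$.
- (b) If $L$ is almost reversible of degree $d$, then $\nu_L(m)$ is $\Omega(m^d)$ and $O(m^{d+2})$.
- (c) If $L$ is of exponential type, then $2^{(h-o(1))m}\le \nu_L(m)\le 2^{((N+1)h+o(1))m}$.

The lower bounds hold on structurally complete samples. On those samples they also bound the number of negative answers in every run of the non-incremental algorithm of [13], whatever positive answers it receives.

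For the upper bound we show that every overgeneral automaton accepts a string outside $L$ made of a sample prefix, a string of $V$, and a sample suffix. For the lower bounds we link sample strings into a chain whose only error is the string that runs through all the links. (See Appendix A.1.)

**Example**

Let $L$ consist of the strings over $\{a,b\}$ whose number of $a$'s is not divisible by 3, and let $S^+=\{baa,\ ab,\ aaaa,\ aa\}$. The links $b$ and $aaa$ can be chained in either order.

| Order | Merges | Only accepted string outside $L$ |
|---|---|---|
| $b,\ aaa$ | $baa\cdot\lambda\sim a\cdot b$; $\ ab\cdot\lambda\sim a\cdot aaa$; $\ aaaa\cdot\lambda\sim a\cdot a$ | $baabaaaa$ |
| $aaa,\ b$ | $baa\cdot\lambda\sim a\cdot aaa$; $\ aaaa\cdot\lambda\sim a\cdot b$; $\ ab\cdot\lambda\sim a\cdot a$ | $baaaaaba$ |

Both strings must belong to every eliminating set. With $n$ distinct links of equal length there are $n!$ such strings.

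The range of exponents in (b) cannot be narrowed in general. The exponential bound depends neither on nondeterminism nor on unusual samples. (See Appendix A.2.)

**Theorem 2:**

- (a) For each $d\ge2$ there is an almost reversible language of degree $d$ with $\nu_L(m)=\Theta(m^d)$, and another with $\nu_L(m)=\Theta(m^{d+2})$.
- (b) If $L$ is of exponential type, there are samples of size at most $m$ on which $2^{\Omega(m)}$ negative examples are needed to eliminate just the deterministic overgeneral automata.
- (c) If $L$ is of exponential type and $S^+$ contains all strings of $L$ of length at most $\ell$, then $\nu(L,S^+)\ge 2^{2^{\Omega(\ell)}}$.

### 2.3 Reversible Languages and Random Examples

The first two cases of Theorem 1 are both polynomial. They separate when the learner cannot choose its negative examples. Fix $0<\theta<1$, and let a *draw* produce the string $w$ with probability $(1-\theta)(\theta/|\Sigma|)^{|w|}$, independently of other draws.

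**Theorem 3:** The following are equivalent.

- (i) $L$ is reversible.
- (ii) There is a $k$ such that, for every sample, every overgeneral partition covers an overgeneral partition using at most $k$ merges.
- (iii) There is a $C$ such that, with probability tending to 1, the negative strings among $n^C$ draws are eliminating for the sample of positive strings among $n$ draws.

If $L$ is not reversible, then for some $c>0$ the probability in (iii) tends to 0 even with $n^{c\log n}$ draws in place of $n^C$.

The proof is in Appendix A.3.

## 3 Elimination with the Best Teacher

The samples in section 2 are large compared with the target. A helpful teacher might choose a small sample, with a small lattice. Some targets make this impossible. If an accepting state is reached by only one string, that string must be in the sample. A path of such states forces a sample of quadratic size, most of which is free to form false hypotheses.

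Call a run of the incremental algorithm *sound* if the target partition of the current sample stays in the version space throughout. This is the invariant on which the correctness argument of [13] rests.

**Theorem 4:** Over a fixed seven-letter alphabet there are targets with arbitrarily large $N$ such that $\nu(L,S^+)\ge N^{\Omega(N^2)}$ for *every* structurally complete sample. On these targets, every run of the non-incremental algorithm and every sound run of the incremental algorithm needs $N^{\Omega(N^2)}$ negative answers to converge. Conversely, every $N$-state target over a fixed alphabet has a structurally complete sample on which the non-incremental algorithm asks $N^{O(N^2)}$ queries.

The lower bound exceeds the number of all $N$-state nondeterministic automata, which is $2^{O(N^2)}$. It holds for every rule of choosing queries. (See Appendix A.4.)

## 4 Summary and Discussion

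We have shown that the number of negative examples needed to remove all overgeneralization from the lattice is either polynomially bounded or exponential, and that a graph on pairs of target states decides which. Parekh and Honavar [13] observed a trivial upper bound on their number of queries and asked for useful bounds. Theorem 4 settles the worst case up to the constant in the exponent.

The lattice is due to Pao and Carr [12]. Dupont, Miclet and Vidal [5] studied its *border set*, the most general automata that reject a given negative sample. Theorem 1 says how large that sample must be for the whole border to stay within the target. García, Vázquez de Parga, Álvarez and Ruiz [6] proved that nondeterministic merging converges in the limit regardless of the order of merges. Our results measure the negative data needed to protect every order at once.

For one fixed order of merges, Oncina and García [11] showed that a polynomial characteristic sample suffices. De la Higuera, Oncina and Vidal [4] showed that data-dependent orders may need exponential characteristic samples. De la Higuera [3] ruled out polynomial characteristic samples for nondeterministic automata. These are the closest lower bounds known to us. They are worst-case statements about an algorithm or a class of representations. Theorems 1 and 2 apply to each language separately and identify exactly which languages are hard.

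Angluin's procedure ID [1] finds a deterministic target from a structurally complete sample with polynomially many queries. It uses both determinism and positive answers. Theorems 1 and 2(b) show that neither is enough to prune the lattice without the other. Angluin [2] introduced the reversible languages for learning from positive data. To our knowledge their characterization by negative data in Theorem 3 is new.

The quantity $\nu$ is a one-sided form of the teaching dimension of Goldman and Kearns [7]. Lower bounds from hypotheses that each err on a single string are classical [1, 7], as is the growth classification in section 2.1. The new steps are the reduction of arbitrary errors to strings of $V$ and the construction of single-error hypotheses inside one lattice.

We have not determined the exact polynomial rate for each language, or the exact constant in the exponential case. Nor do we know whether the shortest-string queries of [13] produce only polynomially many negative answers when $\nu_L$ is polynomial. The analogous classification for tree grammars is also left open.

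## A Appendix

### A.1 Proof of the Trichotomy

Theorem 1 rests on two lemmas.

**Lemma 5:** Let $P$ be overgeneral. There are a prefix $x$ of a sample string, a suffix $y$ of a sample string, and a string $w$ with $|w|<(N+1)m$, such that:

1. $xwy\notin L$;
2. $xwy$ is accepted by a partition that $P$ covers and that uses at most $|w|+1$ merges;
3. either $w=\lambda$, or $xw\beta,\ \alpha w\beta,\ \alpha wy\in L$ for some $\alpha,\beta$.

In particular $w\in V$.

**Proof:** Let $a_1\cdots a_n$ be a shortest string in $L(P)\setminus L$. Taking the product with the completion of $D$ shows that $n<(N+1)m$. Fix an accepting run on this string, and for each step choose a transition of the MCA that induces it.

For $0\le i\le n$, the run enters its $i$-th cell at a cut $u_i\cdot\beta_i$ and leaves it at a cut $\alpha_i\cdot v_i$. For the first entry take the start state, so that $u_0=\lambda$. For the last exit take an accepting state in the last cell, so that $v_n=\lambda$. Step $i+1$ stays within one sample string, so

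$$u_{i+1}=\alpha_i a_{i+1},\qquad v_i=a_{i+1}\beta_{i+1}\qquad(0\le i<n).$$

For $i\le j$ put $z_{i,j}=u_i\,a_{i+1}\cdots a_j\,v_j$. This string is accepted as soon as the entry and exit cuts are merged at each of the positions $i,\dots,j$. That takes at most $j-i+1$ merges, all within cells of $P$.

Since $z_{0,n}\notin L$, we can choose $z_{i,j}\notin L$ with $j-i$ least. Set $x=u_i$, $w=a_{i+1}\cdots a_j$ and $y=v_j$. Parts 1 and 2 follow. If $j>i$, set $\alpha=\alpha_i$ and $\beta=\beta_j$. Then $xw\beta=z_{i,j-1}$ and $\alpha wy=z_{i+1,j}$ are in $L$ by minimality. The string $\alpha w\beta$ equals $z_{i+1,j-1}$ if $j\ge i+2$, and the sample string $u_j\beta_j$ if $j=i+1$. It is in $L$ in both cases. Finally, $w\in V$ by (1). □

The sample has at most $m$ prefixes and at most $m$ suffixes. So the strings of the form in Lemma 5 make up an eliminating set of at most $m^2\gamma((N+1)m)$ strings. This proves all the upper bounds.

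For the lower bounds, suppose the sample contains $n+2$ distinct strings

$$u\beta_0,\quad \alpha_0f_1\beta_1,\quad\dots,\quad \alpha_{n-1}f_n\beta_n,\quad \alpha_nv,$$

where $u$, the $\alpha_i$ and the *links* $f_i$ are nonempty. For $0\le i\le n$, merge the cut just before $\beta_i$ with the cut just after $\alpha_i$, forming a cell $J_i$. Leave all other states unmerged. We call this partition a *chain*.

Apart from the paths of the other sample strings, its automaton consists of the following internally disjoint paths:

- from the start state, a path $u$ to $J_0$ and a path $\alpha_i$ to each $J_i$;
- a path $f_i$ from $J_{i-1}$ to $J_i$;
- a path $\beta_i$ from each $J_i$, and a path $v$ from $J_n$, to accepting states.

So the chain accepts the other sample strings and exactly the strings

$$x\,f_{i+1}\cdots f_j\,y\qquad(0\le i\le j\le n), \tag{2}$$

where $x$ is $\alpha_i$ (or $u$, if $i=0$) and $y$ is $\beta_j$ (or $v$, if $j=n$).

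**Lemma 6:** Suppose each $f_i$ labels a walk from $(p_{i-1},q_{i-1})$ to $(p_i,q_i)$ in the confusion graph. Suppose that $u$ reaches $p_0$, that $\alpha_i$ reaches $q_i$, that $\beta_i\in L_{p_i}\cap L_{q_i}$, and that $v\in L_{q_n}\setminus L_{p_n}$. Then $z=uf_1\cdots f_nv$ is the only string outside $L$ that the chain accepts. No partition strictly below the chain is overgeneral.

**Proof:** In (2), if $x=\alpha_i$ then $xf_{i+1}\cdots f_j$ reaches $q_j$, from which each possible $y$ is accepted. If $x=u$ it reaches $p_j$, from which $\beta_j$ is accepted. The one remaining path is labeled $z$, and $z\notin L$. This path changes sample string at every $J_i$, so it disappears when any merge is undone. □

Call $z\notin L$ *indispensable* if it is the only string outside $L$ accepted by some partition. Every eliminating set contains all indispensable strings. In applying Lemma 6 we may assume that $v$ exists, by exchanging the two coordinates along the whole walk. A state on a cycle of $D$ is reached by arbitrarily long strings, and we use this to keep sample strings distinct.

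Fix a sample $S_0$ that is structurally complete for the automaton obtained from $D$ by adding a fresh start state with no incoming transitions and discarding unreachable states. It is structurally complete for $D$ as well. We include $S_0$ in both samples below and keep their other strings outside $S_0$.

**Case (b).** Choose vertices $c_1,\dots,c_d$ on the $d$ cycles met by one walk, in order. Let $x_i$ label the cycle at $c_i$, and let $w_i$ label a walk from $c_i$ to $c_{i+1}$. For each $c_i$ fix a string accepted from both of its states. The available links are $w_1,\dots,w_{d-1}$ and the powers $x_i^{2^j}$ for $1\le i\le d$ and $0\le j<k$.

For each link $f$ put a string $\alpha f\beta$ in the sample. Here $\alpha$ is nonempty and reaches the second state of the link's first vertex, and $\beta$ is the string fixed for its last vertex. Add a head $u\beta$ for $c_1$ and a tail $\alpha v$ for $c_d$. These $O(k)$ strings can be made distinct by extending $u$ and each $\alpha$ by $O(k)$ turns around a cycle. The sample has size $O(2^k)$.

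For any exponents $n_1,\dots,n_d<2^k$, their binary expansions select a chain that uses each link at most once. By Lemma 6,

$$u\,x_1^{n_1}w_1x_2^{n_2}\cdots w_{d-1}x_d^{n_d}\,v$$

is indispensable. Different exponents give different walks from $c_1$, and hence different strings. There are $2^{kd}$ of them, so $\nu_L(m)=\Omega(m^d)$.

**Case (c).** Choose a vertex $(p,q)$ in a component of spectral radius $2^h$. Call the label of a closed walk at this vertex a *loop*. By the Perron-Frobenius theorem [9], there are $\Omega(2^{hk})$ loops of length $k$ for all large multiples $k$ of the period of the component. So for some $k\le(\log m)/h+O(1)$ there are at least $m$ loops of length $k$.

Fix $u,\alpha,\beta,v$ as in Lemma 6 for this vertex, with $u\beta$ and $\alpha v$ distinct and outside $S_0$. Put these two strings in the sample, together with $\alpha f\beta$ for $n$ different loops $f$ of length $k$. For large $m$ all these strings are distinct, and size $m$ allows $n\ge(h-o(1))m/\log m$. Each order of the $n$ loops gives a different indispensable string. Therefore

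$$\nu_L(m)\ge n!\ge2^{(h-o(1))m}.$$

**Positive answers.** In either case, take a chain with error $z$. Merge, in addition, the non-start states on the paths of $S_0$ according to their states in $D$. The start state has no incoming transitions, so the resulting language is $L\cup\{z\}$. This partition agrees with every answer except the one for $z$. It remains in the version space, alongside the target, until $z$ is queried. This completes the proof of Theorem 1. □

### A.2 Sharpness, Determinism and Complete Samples

We prove the three parts of Theorem 2 in turn.

**Part (a).** Let $W=a_1^*\cdots a_d^*$, let $0,1,c,e$ be further letters, and put

$$L'=0W0+1W0+1W1,\qquad L''=0c^*W0+1c^+W0+1We^*(0+1).$$

In both languages the start state belongs to no confusable pair. Each of the letters $0,1,c,e$ sends all other states that can read it to a single state. So $V\subseteq W$. The states reached by $0$ and $1$ remain confusable along every string of $W$. Hence $V=W$, and both languages have degree $d$.

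For $L'$, consider the strings of Lemma 5. At most $m^2$ of them have $w=\lambda$. If $w\ne\lambda$, part 3 gives $xw\in(0+1)W$ and $wy\in W(0+1)$, and so $xwy\in(0+1)W(0+1)$. There are $O(m^d)$ such strings of length $O(m)$. With Theorem 1(b), this gives $\nu_{L'}(m)=\Theta(m^d)$.

For $L''$, let $r=2^k$. Take the sample consisting of $0c^r0$, $1e^r1$, and the strings $1a_i^{2^j}0$ for $1\le i\le d$ and $0\le j<k$. It has size $O(r)$. Choose $0\le s,t\le r$ and a nonempty $w\in W$ with all exponents below $r$. Write $w=f_1\cdots f_n$ with distinct links $a_i^{2^j}$. Form the chain with

$$u=0c^s,\qquad \beta_0=c^{r-s}0,\qquad \alpha_n=1e^{r-t},\qquad v=e^t1,$$

and with all other $\alpha_i=1$ and $\beta_i=0$. Every string in (2) lies in $L''$ except $0c^swe^t1$. This gives $\Omega(r^{d+2})$ indispensable strings, matching the upper bound of Theorem 1(b).

**Part (b).** Keep the notation of case (c) in A.1, with $k>|\beta|$. Fix a loop $g$ of length $k$. At most $|\Sigma|^{|\alpha|}$ loops $f$ of length $k$ make one of $\alpha f$ and $ug$ a prefix of the other. From the remaining loops choose $g'$ and a set $F$ of $n$ others, which is possible with $k=O(\log n)$. The sample

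$$\{ug\beta,\ \alpha g'v\}\cup\{\alpha ff\beta: f\in F\}$$

has size $O(n\log n)$.

For an order $f_1,\dots,f_n$ of $F$, form the chain with $ug$ in place of $u$, with $\alpha_{i-1}=\alpha f_i$, and with $\alpha_n=\alpha g'$. By Lemma 6 its only error is $ugf_1\cdots f_nv$.

Now merge the common prefixes of the paths leaving the start state, and do the same at each $J_i$. No $J_i$ is merged with another state, because the labels of the paths from the start state form a prefix-free set and $\beta$ is shorter than every link. States merged in this step were reached by the same set of strings, so the language is unchanged. The result is deterministic. Thus $n!$ negative examples are needed, and we may take $n=\Theta(m/\log m)$.

**Part (c).** In case (c) of A.1 take $k=\ell-O(1)$ and use all $2^{\Omega(\ell)}$ loops of length $k$. The strings of the chains are in $L$ and have length at most $\ell$, so they are in the sample. Each order of the loops gives a different indispensable string. □

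### A.3 Characterization of the Reversible Languages

We prove Theorem 3 using one fact about draws. There are constants $A,\varepsilon>0$ such that, with probability tending to 1, $n$ draws include every string of length at most $\varepsilon\log n$ and none longer than $A\log n$. For the first claim, take $\varepsilon=1/(2\log(|\Sigma|/\theta))$. Each such string then has probability at least $(1-\theta)n^{-1/2}$, so there are $O(n^{1/2})$ of them and a union bound applies. The second claim holds because the length of a draw is geometrically distributed.

Suppose $L$ is reversible, and choose $k$ so that all strings of $V$ are shorter than $k$. Lemma 5 gives (ii). With probability tending to 1, it also gives an eliminating set whose strings have length at most $2A\log n+k$. For large $C$ this is below $\varepsilon\log(n^C)$, which gives (iii).

Suppose $L$ is not reversible. Then some vertex of the confusion graph lies on a cycle, with label $x$. Choose $u,\alpha,\beta,v$ for this vertex as in Lemma 6, with $u\beta\ne\alpha v$. For large $r$, the strings $u\beta$, $\alpha v$ and $\alpha x^j\beta$ with $r<j\le2r$ are distinct and form a chain. It uses $r+1$ merges and has no overgeneral partition strictly below it. So (ii) fails.

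Choose $r=\Theta(\log n)$ so that these strings have length at most $\varepsilon\log n$. With probability tending to 1 they are all in the sample. The error of the chain is then indispensable. It is a fixed string of length $\Omega(\log^2n)$, so one draw produces it with probability $n^{-\Omega(\log n)}$. For small $c>0$, the probability that it occurs in $n^{c\log n}$ draws tends to 0. This proves the last assertion, and hence the failure of (iii). □

### A.4 The Bound for the Best Teacher

We prove Theorem 4.

**Upper bound.** Each transition and each accepting state of $D$ is covered by a string of length at most $2N-1$. So there is a structurally complete sample of size $m=O(N^2)$. Every query of the non-incremental algorithm eliminates a partition, and there are at most $m^m=N^{O(N^2)}$ partitions.

**The target.** Let $\Delta=\{\mathtt 0,\mathtt 1,\mathtt b,\mathtt s,\mathtt t,\mathtt e\}$ and $\Sigma=\Delta\cup\{\#\}$. For $r\ge3$, let $n=2^k$ be the largest power of two not exceeding $r(r-1)/2$. Put

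$$T=\mathtt{se0e1ebete},\qquad K=\big(\mathtt s\,(\mathtt 0+\mathtt 1)^k\,\mathtt b^k\big)^+\,\mathtt t,\qquad L=(\Delta^*\setminus K)\cup\{T^r\#\}.$$

Let $F$ be the set of prefixes of $T^r$. All of them are in $L$. Each $x\in F$ is the only string that reaches its state of $D$: if $xy=T^r$, then only $x$ is completed to a string of $L$ by $y\#$. Hence every structurally complete sample contains $F$.

The language $\Delta^*\setminus K$ needs $2k+O(1)$ states. Therefore $10r\le N\le10r+2k+O(1)$, and $n=\Theta(N^2)$.

**The false hypotheses.** Let $S^+$ be any structurally complete sample. Fix a binary de Bruijn sequence $(d_j)_{j\in\mathbb Z_n}$, so that the cyclic windows $B_j=d_j\cdots d_{j+k-1}$ are distinct. For each ordering $\sigma(1),\dots,\sigma(n)$ of $\mathbb Z_n$ we define a partition $P_\sigma$ in two parts. The parts share only the start state, which forms a cell by itself.

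In the first part, merge the states on the paths of $S^+\setminus F$ according to their states in $D$. Only $\lambda$ reaches the start state of $D$, so this does leave the start state alone.

In the second part, use the paths of $F$ to create cells $Y_j$, for $j\in\mathbb Z_n$, with transitions

$$Y_j\xrightarrow{\,d_j\,}Y_{j+1},\qquad Y_{j+1}\xrightarrow{\,\mathtt b\,}Y_j,\qquad Y_{\sigma(i)}\xrightarrow{\,\mathtt s\,}Y_{\sigma(i+1)}\quad(1\le i<n).$$

For each of these transitions select its own occurrence of the required letter in $T,T^2,\dots,T^r$, with an $\mathtt e$ on both sides. Each letter needed has at least $r(r-1)/2\ge n$ such occurrences, and no two of them share an endpoint. Put the endpoints of the selected occurrence in the required cells. Also put the cut $\mathtt s\cdot\mathtt e$ in $Y_{\sigma(1)}$ and the cut $\mathtt{se0e1ebe}\cdot\mathtt t$ in $Y_{\sigma(n)}$. Leave the remaining states unmerged.

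**Claim 7:** The only string outside $L$ accepted by $P_\sigma$ is

$$z_\sigma=\mathtt sB_{\sigma(1)}\mathtt b^k\ \mathtt sB_{\sigma(2)}\mathtt b^k\cdots\mathtt sB_{\sigma(n)}\mathtt b^k\ \mathtt t.$$

**Proof:** Every run stays within one part. The first part accepts a subset of $L$. The second accepts a subset of $\Delta^*$, so we need only find the strings of $K$ that it accepts. These contain no $\mathtt e$.

Such a run must begin by entering $Y_{\sigma(1)}$, since every other initial $\mathtt s$ can be followed only by $\mathtt e$. The transitions leaving the cells $Y_j$ are those displayed above, the final $\mathtt t$ from $Y_{\sigma(n)}$, and transitions labeled $\mathtt e$. From $Y_{\sigma(i)}$, the next $k$ bits must therefore spell $B_{\sigma(i)}$, and $\mathtt b^k$ then returns to $Y_{\sigma(i)}$. The run continues with $\mathtt s$ to $Y_{\sigma(i+1)}$ if $i<n$, and accepts with $\mathtt t$ if $i=n$. □

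The $n!$ strings $z_\sigma$ are distinct and indispensable. Hence $\nu(L,S^+)\ge n!=N^{\Omega(N^2)}$. It remains to account for positive answers.

**Claim 8:** For every $S'\subseteq S^+$, the restriction of $P_\sigma$ to the MCA of $S'$ accepts every string accepted by the target partition of $S'$.

**Proof:** Let $w$ be such a string. The transitions of its run in $D$, and its accepting state, are covered by $S'$. If $w\in F$, only $w$ reaches that state, so $w\in S'$ and $w$ is accepted.

Otherwise write $w=xay$, where $x$ is its longest prefix in $F$ and $a$ is a letter. The transition on $a$ after $x$ is covered by a string of $S'$ that begins with $xa$. That string is outside $F$ and also covers the transitions along $x$. The rest of the run avoids the states reached by $F$, so its transitions and its accepting state are covered by $S'\setminus F$. Thus the first part of $P_\sigma$, restricted to $S'$, accepts $w$. □

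Taking $S'=S^+$ gives $L(P_\sigma)=L\cup\{z_\sigma\}$. The non-incremental algorithm must therefore query every $z_\sigma$.

Now consider a sound run of the incremental algorithm that converges. Let $S^+$ be the set of examples that it adds to the MCA. An example is skipped only when all members of $\mathcal S$ accept it. The current target partition then accepts it too, so it covers nothing new. Hence $S^+$ is structurally complete, and $P_\sigma$ is defined.

Suppose $z_\sigma$ is never queried. We show by induction that the restriction of $P_\sigma$ to the current sample stays in the version space. Initially the version space is the whole lattice.

- *Candidate elimination* retains every partition of the version space that agrees with the answer used. The restriction agrees with each negative answer by Claim 7. It agrees with each positive answer used, by soundness and Claim 8.
- *The lattice update* of [13] extends the members of $\mathcal S$ by singleton cells. It extends the members of $\mathcal G$ by distributing the new states among their cells in all possible ways. So it retains every partition whose restriction to the old states was in the version space.

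The final version space thus contains partitions for both $L$ and $L\cup\{z_\sigma\}$, contradicting convergence. The run must have received all $n!$ negative answers. □
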